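# Gaussian Comparison and Minimax Estimation for High-dimensional Nonlinear Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of high-dimensional nonlinear vector autoregressive (VAR) models rests on exponential inequalities. The Bernstein-type inequality of Han, Chen and Wu (2025) is scalar, and it has a Lipschitz constant in place of the variance. Under their contraction condition, we compare the trace exponential of a matrix-valued additive functional with that of the Gaussian matrix having the same covariance. This gives a Bernstein inequality with the true variance, and a deviation bound around the expected largest eigenvalue of the Gaussian matrix. For bounded functionals, any positive moment of the innovations suffices. Such a moment is necessary, and our sub-exponential scale has optimal order. We then determine the minimax rate for sparse additive nonlinear VAR models. A convex estimator attains it without knowing the sparsity or the smoothness, given a moment of order above three.

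## 1 Introduction

Gene expression profiles, brain recordings and macroeconomic panels consist of many series observed over a short time. The regularized linear VAR model is the standard tool for such data (Basu and Michailidis, 2015). For nonlinear dynamics one considers

$$X_t=h(X_{t-1})+\epsilon_t,\qquad X_t\in\mathbb R^p, \tag{1}$$

with i.i.d. innovations $\epsilon_t$. Han, Chen and Wu (2025), henceforth HCW, assume that $h$ is a componentwise contraction and that the innovations have two moments. For a real function $g$ bounded by $M$, whose coordinatewise Lipschitz constants sum to $\tau$, they prove

$$\mathbb P\Big(\Big|\sum_{t=1}^n\{g(X_t)-\mathbb Eg(X_t)\}\Big|\ge z\Big)\le2\exp\Big\{-\frac{z^2}{c_1\tau^2n+c_2Mz}\Big\}. \tag{2}$$

Their proof normalizes $\tau=1$, and (2) is the rescaled form. They also treat unbounded $g$ under an exponential moment. The bound involves neither $p$ nor $\log n$. However, $\tau^2n$ can exceed the variance by an arbitrarily large factor, and (2) does not exploit the covariance structure of vector or matrix statistics.

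We have two goals. The first is to strengthen (2) to a comparison with the Gaussian matrix of the same covariance. The second is to use this comparison to find the optimal estimation rate in the sparse additive model of HCW.

Inequalities resembling (2) were proved by Chen and Wu (2018) and Liu and Zhang (2021) for linear processes, and by Alquier et al. (2019) for contractive chains with light tails. The variance-sensitive bounds of Merlevède et al. (2009) and Lemańczyk (2021) lose powers of $\log n$. Durmus et al. (2021) retain the exact variance under Wasserstein ergodicity, but their exponent grows like $z^{1/3}$ for large $z$.

For matrices, Banna et al. (2016) and Han and Li (2020) also lose powers of $\log n$. Neeman et al. (2024) assume a spectral gap. Peng et al. (2025) prove a Bernstein bound with the long-run variance for uniformly ergodic chains. Zanetti (2026) proves Hoeffding bounds for contractive chains on bounded spaces, and shows that a logarithm of the Lipschitz constant is needed there.

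Gaussian comparison is finer than these bounds. It was developed for independent summands by Brailovskaya and van Handel (2024) and Tropp (2025, 2026), and for $\psi$-mixing chains by Van Werde and Sanders (2023). Tropp's results are the closest to ours, and we take from them the use of Stahl's theorem in a Lindeberg replacement. Our contribution is a replacement scheme that works under (1), where even strong mixing can fail (Andrews, 1984).

For sparse additive regression with independent data, the rate $s(n^{-2\beta/(2\beta+1)}+n^{-1}\log p)$ is due to Koltchinskii and Yuan (2010) and Raskutti et al. (2012). For autoregressions, Zhou and Raskutti (2019) use mixing conditions to obtain rates that are sharp up to logarithms in many cases. The rate of HCW under contraction is polynomially slower. We obtain matching upper and lower bounds under contraction.

Section 2 states the inequalities, Section 3 treats estimation, and Section 4 contains the proofs.

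We use the following notation. The real symmetric $d\times d$ matrices form the space $\mathbb S_d$, with spectral norm $\|\cdot\|$ and semidefinite order $\preceq$. The covariance of a random matrix is the joint covariance of its entries. Write $\mathrm{abs}(x)=(|x_1|,\dots,|x_p|)^\top$ and $\mathcal F_k=\sigma(\epsilon_i:i\le k)$. Let $(\epsilon_k')$ be an independent copy of $(\epsilon_k)$, and put $\Delta_k=\mathrm{abs}(\epsilon_k-\epsilon_k')$. As in Wu (2005), $X_{t,\{k\}}$ is $X_t$ with $\epsilon_k$ replaced by $\epsilon_k'$.

## 2 Gaussian Comparison and Bernstein Inequalities for Nonlinear VAR Processes

The first assumption is that of HCW. The other two extend theirs.

**Assumption 1.** There is a nonnegative matrix $H$, with all row sums at most $\rho\in(0,1)$, such that $\mathrm{abs}(h(x)-h(y))\le H\,\mathrm{abs}(x-y)$ coordinatewise.

**Assumption 2.** For some $\mu>0$, one of the following holds for all $\omega\in[0,\infty)^p$ with $\|\omega\|_1\le1$:

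(i) $\mathbb E(\omega^\top\Delta_0)^q\le\mu^q$, for a fixed $q\in(0,2]$;

(ii) $\mathbb E\exp(\omega^\top\Delta_0/\mu)\le2$.

By convexity, (ii), and (i) with $q\ge1$, need only be checked for single coordinates. The two moment conditions of HCW therefore imply (i) with $q=2$ and (ii), respectively, with $\mu$ free of $p$. Under Assumptions 1 and 2, equation (1) has a unique stationary causal solution (Diaconis and Freedman, 1999), and we work with it throughout.

**Assumption 3.** The functions $g_1,\dots,g_n:\mathbb R^p\to\mathbb S_d$ satisfy $\|g_t(x)-g_t(y)\|\le G_t^\top\mathrm{abs}(x-y)$, where $G_t\ge0$ and $\|G_t\|_1\le\tau$. Under Assumption 2(i), we also require $\|g_t(x)-g_t(y)\|\le M$. Under Assumption 2(ii), the $g_t$ may be unbounded, and we set $q=2$ and $M=\tau\mu/(1-\rho)$.

Define

$$S=\sum_{t=1}^n\{g_t(X_t)-\mathbb Eg_t(X_t)\},\qquad \gamma=q(1-\rho),\qquad V=\frac{n(\tau\mu)^qM^{2-q}}{\gamma^2}.$$

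For $q=2$, $V$ is the variance proxy in (2), up to a constant. The actual fluctuations are measured by

$$v=\|\mathbb ES^2\|,\qquad v_*=\sup_{\|u\|_2=1}\mathrm{Var}(u^\top Su)\le v.$$

Let $Z$ be the centered Gaussian matrix with the same covariance as $S$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For $\delta\in(0,1]$ and $\sigma>0$, put*

$$b=\frac{M}{\delta\gamma}\log\Big(e+\frac{V}{\delta^2\sigma^2}\Big).$$

*There is an absolute constant $C$ for which the following hold.*

*(i) For every $A\in\mathbb S_d$ and $0\le\theta\le10^{-4}/b$,*

$$\mathbb E\,\mathrm{tr}\,e^{A+\theta S}\le e^{\delta\sigma^2\theta^2}\,\mathbb E\,\mathrm{tr}\,e^{A+(1+\delta)\theta Z}. \tag{3}$$

*(ii) If $\sigma^2\ge v$, then for all $z\ge0$,*

$$\mathbb P\{\lambda_{\max}(S)\ge z\}\le d\exp\Big\{-\frac{z^2}{2(1+\delta)\sigma^2+Cbz}\Big\}. \tag{4}$$

*(iii) If $\sigma^2\ge v_*$, then for all $z\ge0$,*

$$\mathbb P\{\lambda_{\max}(S)\ge(1+\delta)\mathbb E\lambda_{\max}(Z)+z\}\le d\exp\Big\{-\frac{z^2}{2(1+\delta)\sigma^2+Cbz}\Big\}. \tag{5}$$

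**Remark 1.** For $q=2$, Lemma 4 gives $v\le8V$. Apply (4) to $\pm S$ with $d=1$, $\delta=1$ and $\sigma^2=8V$. This recovers both parts of Theorem 1 of HCW.

Taking $\sigma^2=v$ instead gives the true variance, with a constant arbitrarily close to the optimal value 2. The proxy $V$ then enters only through a logarithm, and $b$ does not grow with $n$ when $v$ is proportional to $n$.

For example, let $g$ be a bump of height one and small width $\eta$, applied to a coordinate with bounded density. The variance term in (2) has order $n/\eta^2$. By Lemma 4, that in (4) is $O(n\eta\log(1/\eta))$, with $b=O(\log(1/\eta))$.

**Remark 2.** Part (iii) goes beyond matrix Bernstein inequalities. Suppose, for instance, that the entries of $S$ on and above the diagonal are uncorrelated with equal variances. Then $\mathbb E\lambda_{\max}(Z)\lesssim\sqrt v$ and $v_*\lesssim v/d$. So (5) bounds $\lambda_{\max}(S)$ by a multiple of $\sqrt v+b\log d$, whereas the leading term from (4) is $\sqrt{v\log d}$. In Section 3, part (iii) replaces the product $L\log p$ in the tuning parameter of HCW by a sum.

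The next proposition shows that, under Assumption 2(i) and for fixed $\delta$, the scale $b$ is optimal jointly in $q$, $\rho$ and $V/v$.

**Proposition 1.** *Fix $q\in(0,2]$, $\rho\in[1/2,1)$ and $\tau\ge e^{1/q}$. Let $X_t=\rho X_{t-1}+\epsilon_t$ with Bernoulli$(1/n)$ innovations, and let $g_t(x)=\min(1,\tau|x|)$. Compute $b$ with $M=\delta=1$, $\mu^q=2/n$ and $\sigma^2=v$. For every $C_0\ge1$ there is $c_0>0$, depending only on $C_0$, such that for all large $n$ some $z>0$ satisfies*

$$\mathbb P(S\ge z)>C_0\exp\{-z^2/(C_0v+c_0bz)\}.$$

*Moreover, $\lim_nV/v\to\infty$ as $\tau\to\infty$.*

The moment condition cannot be weakened either.

**Proposition 2.** *Let $X_t=\sum_{i\ge0}\rho^i\epsilon_{t-i}$ be scalar, with $0<\rho<1$ and $\mathbb E\log(1+|\epsilon_0|)<\infty$. Suppose that for each bounded Lipschitz $g$, with $g_t=g$, the probability $\mathbb P(S\ge n/2)$ decays exponentially in $n$. Then $\mathbb E|\epsilon_0|^q<\infty$ for some $q>0$.*

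We do not claim that the dependence on $\delta$ is optimal, nor the dependence on $\rho$ under Assumption 2(ii).

**Proof Sketch.** Up to a small remainder, $S$ is a bounded martingale whose $j$th increment depends on two adjacent blocks of innovations. The increments cannot be replaced by independent Gaussians directly, because their conditional covariances are random. We therefore replace each one in two stages. It first becomes a symmetrized conditional copy. One step later, the block that determines its covariance is integrated out, and the copy becomes Gaussian. Each increment is inflated only twice, so the losses do not accumulate with $n$.

## 3 Sparse additive nonlinear VAR models

### 3.1 The model and the estimator

We observe $X_0,\dots,X_n$ from (1), where $h_j(x)=\sum_{k=1}^ph_{jk}(x_k)$. Let $s_j$ be the number of nonzero components of $h_j$. As in HCW, the components have a common compact support, which we scale to $[-1,1]$. HCW state their result for a general bounded orthonormal basis. We fix the sine basis

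$$\psi_l(y)=\sin\{\pi l(y+1)/2\}\mathbf 1_{\{|y|\le1\}},\qquad l\ge1.$$

For $f=\sum_lc_l\psi_l$, write $|f|_\beta^2=\sum_ll^{2\beta}c_l^2$, and let $\|f\|_2=|f|_0$ be the Lebesgue $L^2$ norm.

**Assumption 4.** Each $h_{jk}$ vanishes outside $[-1,1]$ and satisfies $|h_{jk}|_\beta\le R$, where $\beta\ge1$ and $R>0$.

**Assumption 5.** There are $\phi_L,\phi_U>0$ such that, for all finite linear combinations $f_1,\dots,f_p$ of the $\psi_l$,

$$\mathbb E\Big\{\sum_kf_k(X_0^{(k)})\Big\}^2\ge\phi_L\sum_k\|f_k\|_2^2,\qquad \mathbb Ef_k(X_0^{(k)})^2\le\phi_U\|f_k\|_2^2.$$

**Assumption 6.** $\mathbb E\epsilon_0=0$ and $\max_j\mathbb E|\epsilon_0^{(j)}|^\nu\le\mu_\nu^\nu$, for some $\nu>3$ and $\mu_\nu>0$.

Assumption 5 is the eigenvalue condition of HCW, imposed at every truncation level. By uniform convergence it extends to all $f_k$ with $|f_k|_1<\infty$.

Contraction limits the total size of the components. Indeed, $h_{jk}$ is $H_{jk}$-Lipschitz and vanishes at $\pm1$, so $|h_{jk}|_1=(2/\pi)\|h_{jk}'\|_2\le H_{jk}$. Hence

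$$\sum_k|h_{jk}|_1\le1,\qquad \sup_x|h_j(x)|\le1. \tag{6}$$

Assume $n,p\ge2$ and $\log(np)\le n$. Set

$$\ell=\lceil\log(np)\rceil,\quad N=n/\ell,\quad L=\lceil\sqrt N\rceil,\quad T=N^{1/(2\nu-2)},\quad\lambda_i=\sqrt{2^i/N}.$$

Split $\{1,\dots,L\}$ into the bands $I_0=\{l\le\ell\}$ and $I_i=\{2^{i-1}\ell<l\le2^i\ell\}$, $i\ge1$. Let $\mathcal M$ consist of the functions $f(x)=\sum_kf_k(x_k)$ with $f_k\in\mathrm{span}(\psi_1,\dots,\psi_L)$. Let $f_{k,i}$ be the part of $f_k$ in band $I_i$, and put $\mathrm{pen}(f)=\sum_{k,i}\lambda_i\|f_{k,i}\|_2$.

Write $[y]_T=\max(-T,\min(y,T))$. Our estimator solves the convex problem

$$\hat h_j\in\mathop{\rm argmin}_{f\in\mathcal M,\ \sum_k|f_k|_1\le1}\ \frac1n\sum_{t=1}^n\big\{[X_t^{(j)}]_T-f(X_{t-1})\big\}^2+c_\lambda\,\mathrm{pen}(f). \tag{7}$$

The penalty is the multi-resolution group lasso of Yao and Zhang (2020). We have added the clipping and the constraint from (6).

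### 3.2 Minimax properties

Define

$$r(s)=\min\left\{\frac{s\log p}{n}+\min\big(s\,n^{-\frac{2\beta}{2\beta+1}},\ s^{1/3}n^{-2/3}\big),\ \sqrt{\frac{\log p}{n}}\right\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 4–6 hold. Let $c_\lambda$ exceed a constant depending only on $\rho,\nu,\mu_\nu,\phi_U$. Then for every $j$,*

$$\mathbb E\sum_{k=1}^p\|\hat h_{jk}-h_{jk}\|_2^2\le C\Big\{r(s_j)+\frac1{np}\Big\},$$

*where $C$ depends only on $c_\lambda$ and the constants in the assumptions.*

**Theorem 3.** *Let $\epsilon_t\sim N(0,I_p)$, $p\ge4$, and let $s$ be an integer with $1\le s\le\sqrt p$. Let $\mathcal H(s)$ be the class of additive $h$ satisfying Assumptions 1 and 4 with $\max_js_j\le s$. Assumption 5 holds throughout this class with absolute constants, and*

$$\inf_{\tilde h}\sup_{h\in\mathcal H(s)}\frac1p\,\mathbb E\sum_{j,k}\|\tilde h_{jk}-h_{jk}\|_2^2\asymp r(s).$$

*The infimum is over all estimators, and the implied constants depend only on $\rho,\beta,R$.*

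**Remark 3.** Put $s_0=\max_js_j\ge1$. Theorem 2 of HCW bounds the error per nonzero component by a multiple of $L\log(pL)/n+s_0^2L^{2-2\beta}$. For every $L$, this is at least of order $(\log p/n)^{(2\beta-2)/(2\beta-1)}$, which does not tend to zero when $\beta=1$.

Our error per nonzero component is $O(n^{-2\beta/(2\beta+1)}+\log p/n)$. We also do without their exponential moment, their $L^4$–$L^2$ condition, and their requirement $n\gtrsim(s_0L+L^2)\log n\log(pL)$.

**Remark 4.** The terms $s^{1/3}n^{-2/3}$ and $\sqrt{\log p/n}$ have counterparts for independent data, when the sum of the component norms is assumed bounded (Suzuki and Sugiyama, 2013; Yuan and Zhou, 2016; Tan and Zhang, 2019). Here that bound follows from contraction. In particular, the usual term $sn^{-2\beta/(2\beta+1)}$ is too large once $s\gg n^{(\beta-1)/(2\beta+1)}$.

## 4 Proofs

### 4.1 Proofs of the results in Section 2

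Write $F(A)=\mathrm{tr}\,e^A$ and $\Phi(x)=e^x-1-x$. For $x\ge0$ and $0\le t\le1$, we have $\Phi(x)\ge x^2/2$ and $\Phi(tx)\le t^2\Phi(x)$. For random matrices, write $Y\prec Y'$ if $\mathbb EF(A+Y)\le\mathbb EF(A+Y')$ for all $A\in\mathbb S_d$.

We use two standard bounds for a centered Gaussian matrix $\Gamma$:

$$\mathbb EF(A+\Gamma)\le e^{\|\mathbb E\Gamma^2\|/2}F(A),\qquad \mathbb EF(\Gamma)\le d\exp\Big\{\mathbb E\lambda_{\max}(\Gamma)+\tfrac12\sup_{\|u\|_2=1}\mathrm{Var}(u^\top\Gamma u)\Big\}. \tag{8}$$

The first follows from Tropp (2012, Corollary 3.3 and Lemma 4.3). The second is Gaussian concentration (Boucheron et al., 2013, Theorem 5.5).

**Lemma 1 (Stahl, 2013).** *For $A,Y\in\mathbb S_d$, there is a finite positive measure $\pi$ on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$ such that $F(A+tY)=\int e^{tu}\,d\pi(u)$ for all real $t$.*

Stahl states this for $-Y\succeq0$. Adding a multiple of the identity gives the form above.

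**Lemma 2.** *(i) Suppose that $\mathbb EY=0$ and $\|Y\|\le B$, that $Y'$ and $-Y'$ have the same law, and that $\mathrm{Cov}(Y')=e^B\mathrm{Cov}(Y)$. Then $Y\prec Y'$.*

*(ii) Let $\xi_1,\dots,\xi_J$ be martingale differences in $\mathbb S_d$ for a filtration $(\mathcal A_i)$. If $\mathbb E\{\Phi(\|\xi_i\|)\mid\mathcal A_{i-1}\}\le c_i$ for constants $c_i$, then $\mathbb EF(A+\sum_i\xi_i)\le e^{\sum_ic_i}F(A)$.*

*Proof.* The moments of order 0, 1 and 2 of $\pi$ are $F(A)$, $F'(A)[Y]$ and $F''(A)[Y,Y]$. The last two are linear and quadratic in $Y$. Since $e^u\le1+u+e^Bu^2/2$ for $|u|\le B$, and $\cosh u\ge1+u^2/2$,

$$\mathbb EF(A+Y)\le F(A)+\tfrac12e^B\,\mathbb EF''(A)[Y,Y]=F(A)+\tfrac12\mathbb EF''(A)[Y',Y']\le\mathbb EF(A+Y').$$

This proves (i). Lemma 1 also gives $F(A+\xi)\le\{1+\Phi(\|\xi\|)\}F(A)+F'(A)[\xi]$. Taking conditional expectations successively proves (ii). ∎

The next lemma is the main step. Its variables $D_j'$ are symmetrized tangent copies, as used in decoupling (de la Peña and Giné, 1999).

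**Lemma 3.** *Let $\eta_0,\dots,\eta_J$ be independent. Let $D_j=D_j(\eta_{j-1},\eta_j)\in\mathbb S_d$, $1\le j\le J$, satisfy $\mathbb E(D_j\mid\eta_{j-1})=0$ and $\|D_j\|\le B\le1/4$. If $\Gamma$ is centered Gaussian with the covariance of $\sum_jD_j$, then $\sum_jD_j\prec e^{3B}\Gamma$.*

*Proof.* Take copies $\eta_j'$ of $\eta_j$, uniform random signs $\varsigma_j$, and centered Gaussian matrices $\Gamma_j$ with $\mathrm{Cov}(\Gamma_j)=\mathrm{Cov}(D_j)$. All of these are independent of each other and of $(\eta_j)$. Put $D_j'=\varsigma_jD_j(\eta_{j-1},\eta_j')$, $D_{J+1}'=\Gamma_{J+1}=0$ and $\kappa=e^{3B/2}\le2$. Define

$$W_j=\sum_{i\le j}D_i+\kappa D_{j+1}'+\kappa^2\sum_{i\ge j+2}\Gamma_i,\qquad0\le j\le J.$$

Fix $j\ge1$, and condition on $\eta_0,\dots,\eta_{j-1}$ and $(\Gamma_i)_{i\ge j+2}$. Then $W_j$ and $W_{j-1}$ equal the same fixed matrix plus, respectively,

$$Y=D_j+\kappa D_{j+1}'\qquad\text{and}\qquad Y'=\kappa D_j'+\kappa^2\Gamma_{j+1}.$$

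Conditionally, $Y$ is centered and $\|Y\|\le3B$. The sign $\varsigma_{j+1}$ removes the cross covariance, and $D_{j+1}'$ is independent of the conditioning variables. So the conditional covariance of $Y$ is

$$\mathrm{Cov}(D_j\mid\eta_{j-1})+\kappa^2\mathrm{Cov}(D_{j+1}).$$

The conditional law of $Y'$ is symmetric, and its covariance is $\kappa^2=e^{3B}$ times this. Lemma 2(i) gives $W_j\prec W_{j-1}$.

The same lemma gives $\kappa D_1'\prec\kappa^2\Gamma_1$, and hence $W_0\prec\kappa^2\sum_i\Gamma_i$. Finally, $W_J=\sum_jD_j$, and $\sum_i\Gamma_i$ has the law of $\Gamma$ because the $D_j$ are uncorrelated. ∎

**Proof of Theorem 1.** Fix $A$, and set $\Lambda(Y)=\log\mathbb EF(A+Y)-\log F(A)$. The function $\log F$ is convex, so $\Lambda$ is convex by Hölder's inequality. For centered $Y$, Jensen's inequality gives $\Lambda(Y)\ge0$, and therefore $\Lambda(tY)$ is nondecreasing in $t\ge0$. Put

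$$w=10^{-4}\delta^2\sigma^2,\qquad m=\lceil\gamma^{-1}\log(e+V/w)\rceil,\qquad a=M/\gamma.$$

Then $Ve^{-\gamma m}\le w$. Since $\gamma\le2$, also $a\le mM\le33\delta b$. Cases (i) and (ii) below refer to Assumption 2.

*Step 1: coupling.* For $1\le t\le n$ and $k\le t$, let $U_{k,t}=G_t^\top H^{t-k}\Delta_k$. Otherwise let $U_{k,t}=0$. Iterating Assumption 1 gives, for $1\le t\le n$ and $k\le t$,

$$\|g_t(X_t)-g_t(X_{t,\{k\}})\|\le U_{k,t}=\tau\rho^{t-k}\omega_{k,t}^\top\Delta_k, \tag{9}$$

where $\omega_{k,t}\ge0$ is deterministic and $\|\omega_{k,t}\|_1\le1$.

*Step 2: removing long lags.* Let $\mathcal G_k=\sigma(\epsilon_i:i\ge k)$, and define

$$\tilde S=\sum_{t=1}^n\big[\mathbb E\{g_t(X_t)\mid\mathcal G_{t-m+1}\}-\mathbb Eg_t(X_t)\big],\qquad Q_1=S-\tilde S.$$

Then $Q_1=\sum_{k\le n}\xi_k$ almost surely and in $L^2$, where

$$\xi_k=\mathbb E(Q_1\mid\mathcal G_k)-\mathbb E(Q_1\mid\mathcal G_{k+1})=\sum_{t=\max(1,k+m)}^n\mathbb E\{g_t(X_t)-g_t(X_{t,\{k\}})\mid\mathcal G_k\}.$$

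These are martingale differences as $k$ decreases. By (9), $\|\xi_k\|\le\mathbb E(R_k\mid\epsilon_k)$ with $R_k=\sum_{i\ge0}u_{k,i}$. Here $u_{k,i}=\min(M,U_{k,k+m+i})$ in case (i), and $u_{k,i}=U_{k,k+m+i}$ in case (ii).

The following computation is a summed form of Lemma 2 of HCW. For an integer $r\ge2$ and $0<\varrho<1$, Hölder's inequality gives

$$R_k^r\le(1-\varrho)^{1-r}\sum_{i\ge0}\varrho^{-i(r-1)}u_{k,i}^r. \tag{10}$$

For each $i$, at most $n$ values of $k$ contribute.

In case (i), $\mathbb Eu_{k,i}^r\le M^{r-q}(\tau\mu)^qe^{-\gamma(m+i)}$. Take $\varrho=e^{-\gamma/r}$, so that $1-\varrho\ge\gamma/(2r)$. Then $\sum_k\mathbb ER_k^r\le(2ra)^rw/a^2$. Since $r^r\le e^rr!$ and $2e/11<1/2$,

$$\sum_k\mathbb E\Phi\{R_k/(11a)\}\le w/(2a^2).$$

In case (ii), $\mathbb Eu_{k,i}^r\le r!(\tau\mu)^r\rho^{r(m+i)}$ and $V=nM^2/4$. Taking $\varrho=\rho$ gives $\sum_k\mathbb ER_k^r\le r!M^rne^{-\gamma m}$, and so

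$$\sum_k\mathbb E\Phi\{R_k/(2M)\}\le2w/M^2.$$

As $a\ge M/2$, both cases give $\sum_k\mathbb E\Phi(sR_k)\le61s^2w$ for $0\le s\le1/(11a)$. By Jensen's inequality, Lemma 2(ii) and Fatou's lemma, and by orthogonality of the $\xi_k$,

$$\Lambda(sQ_1)\le61s^2w\quad\text{for }0\le s\le1/(11a),\qquad\|\mathbb EQ_1^2\|\le122w. \tag{11}$$

*Step 3: a bounded block martingale.* Let $\eta_j=(\epsilon_k:(j-1)m<k\le jm)$ and $J=\lceil n/m\rceil$. Then $\tilde S=\sum_{j=0}^JD_j$, where

$$D_j=\mathbb E(\tilde S\mid\mathcal F_{jm})-\mathbb E(\tilde S\mid\mathcal F_{(j-1)m}).$$

The $t$th summand of $\tilde S$ depends only on $\epsilon_{t-m+1},\dots,\epsilon_t$. So only the times $(j-1)m<t<(j+1)m$ contribute to $D_j$, and $D_j$ is a function of $(\eta_{j-1},\eta_j)$.

In case (i), each contribution is a difference of two averages of $g_t$, so $\|D_j\|\le2mM$. Set $D_j^\sharp=0$.

In case (ii), we reveal the innovations of block $j$ one at a time. By (9),

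$$\|D_j\|\le Y_j:=\sum_{(j-1)m<k\le jm}\mathbb E\Big(\sum_tU_{k,t}\ \Big|\ \epsilon_k\Big).$$

The variable $Y_j$ depends only on $\eta_j$. By independence and Assumption 2(ii), $\mathbb Ee^{Y_j/M}\le2^m$. Hence $Y_j^\sharp=Y_j\mathbf 1_{\{Y_j>6mM\}}$ satisfies

$$\mathbb E\Phi\{Y_j^\sharp/(2M)\}\le2^me^{-3m}\le e^{-\gamma m}.$$

Let $D_j^\sharp$ be $D_j\mathbf 1_{\{Y_j>6mM\}}$ minus its conditional mean given $\eta_{j-1}$. Then $\|D_j^\sharp\|\le Y_j^\sharp+\mathbb EY_j^\sharp$, and convexity gives

$$\mathbb E\big[\Phi\{\|D_j^\sharp\|/(4M)\}\mid\mathcal F_{(j-1)m}\big]\le e^{-\gamma m}.$$

There are at most $2n$ blocks, and $2ne^{-\gamma m}\le8w/M^2$. So $Q_2=\sum_jD_j^\sharp$ satisfies (11) with the constants 128 and 256.

In both cases put $Q=Q_1+Q_2$ and $S^\flat=S-Q=\sum_j(D_j-D_j^\sharp)$. The increments of $S^\flat$ are functions of $(\eta_{j-1},\eta_j)$, are conditionally centered, and have norm at most $12mM$. Convexity of $\Lambda$ and the bound $Q^2\preceq2Q_1^2+2Q_2^2$ give

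$$\Lambda(sQ)\le400s^2w\quad\text{for }0\le s\le1/(22a),\qquad\|\mathbb EQ^2\|\le800w. \tag{12}$$

*Step 4: comparison.* Let $(Z,Z_Q)$ be jointly Gaussian and centered, with the covariance of $(S,Q)$. Then $Z-Z_Q$ has the covariance of $S^\flat$. Put $\alpha=\delta/6$. For centered $Y_1,Y_2$,

$$\Lambda(Y_1+Y_2)\le\Lambda\{Y_1/(1-\alpha)\}+\alpha\Lambda(Y_2/\alpha). \tag{13}$$

The condition $\theta\le10^{-4}/b$ implies $\theta/\alpha\le1/(22a)$ and $12mM\theta/(1-\alpha)\le\alpha/3$. So Lemma 3 applies to $\theta S^\flat/(1-\alpha)$ with $B=\alpha/3$, and $e^{3B}\le(1-\alpha)^{-1}$. Using (13) twice, together with (12) and (8), we get

$$\begin{aligned}\Lambda(\theta S)&\le\Lambda\Big\{\frac{\theta(Z-Z_Q)}{(1-\alpha)^2}\Big\}+\frac{400\theta^2w}{\alpha}\\&\le\Lambda\Big\{\frac{\theta Z}{(1-\alpha)^3}\Big\}+\frac{400\theta^2w}{\alpha}\big\{1+(1-\alpha)^{-4}\big\}.\end{aligned}$$

We have $(1-\alpha)^{-3}\le1+\delta$, and the last term is at most $10^4\theta^2w/\delta=\delta\sigma^2\theta^2$. This proves (3).

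*Step 5: tails.* Apply (3) with $A=0$ and $\delta/5$ in place of $\delta$, which changes $b$ by a bounded factor. Note that $(1+\delta/5)^2+2\delta/5\le1+\delta$. By (8), for an absolute constant $C'$,

$$\mathbb EF(\theta S)\le d\exp\{\theta z_0+(1+\delta)\sigma^2\theta^2/2\},\qquad0\le\theta\le1/(C'b).$$

Here $z_0=0$ for part (ii), and $z_0=(1+\delta)\mathbb E\lambda_{\max}(Z)\ge0$ for part (iii). Markov's inequality with $\theta=z/\{(1+\delta)\sigma^2+C'bz\}$ gives (4) and (5). ∎

**Lemma 4.** *Suppose Assumptions 1–3 hold with $q=2$. Then $v\le8V$. If moreover Assumption 2(i) holds, $g_t=g$ and $\|\mathbb Eg(X_0)^2\|\le v_0$, then*

$$v\le2n\sum_{i\ge0}\min\Big\{v_0,\frac{M\tau\mu\rho^i}{1-\rho}\Big\}.$$

*Proof.* Decomposing $S$ along $(\mathcal F_k)$ and using (9) gives $v\le\sum_k\mathbb E(\sum_tU_{k,t})^2$. Also $\mathbb EU_{k,t}^2\le2\tau^2\mu^2\rho^{2(t-k)}$. Inequality (10), applied to these sums with $r=2$ and $\varrho=\rho$, proves the first claim.

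Let $\bar g_t=g(X_t)-\mathbb Eg(X_t)$. By Cauchy–Schwarz, $\|\mathbb E\bar g_0\bar g_i\|\le v_0$. By the same martingale decomposition,

$$\|\mathbb E\bar g_0\bar g_i\|\le M\,\mathbb E\|\mathbb E(\bar g_i\mid\mathcal F_0)\|\le M\tau\mu\sum_{k\le0}\rho^{i-k}.$$

Summing over pairs of times proves the second claim. ∎

**Proof of Proposition 1.** Put

$$\Sigma=\sum_{t=1}^ng_t(X_t),\qquad a_*=\sum_{i\ge0}\min(1,\tau\rho^i),\qquad a_k=\sum_{t=\max(1,k)}^n\min(1,\tau\rho^{t-k}).$$

Then $a_k\le a_*$, $\sum_ka_k=na_*$ and $\sum_{k\le0}a_k=O(1)$. Changing $\epsilon_k$ changes $\Sigma$ by at most $a_k$. Hence $\Sigma\le\sum_ka_k\epsilon_k$, and the Efron–Stein inequality gives $v\le a_*^2$. With $l=\lfloor\sqrt n\rfloor$, we also have

$$\Sigma\ge\Big\{\sum_{i=0}^l\min(1,\tau\rho^i)\Big\}\sum_{k=1}^{n-l}\epsilon_k\prod_{i=1}^l(1-\epsilon_{k+i}).$$

The means of both bounds on $\Sigma$ tend to $a_*$, and it follows that $\Sigma-a_*\sum_{k=1}^n\epsilon_k\to0$ in $L^1$. Thus $S$ converges in law to $a_*(P-1)$, where $P$ is Poisson with mean one. Fatou's lemma then gives $v\to a_*^2$.

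Since $\log(1/\rho)\le2(1-\rho)$, we have $\gamma a_*\ge(q\log\tau)/2\ge1/2$. Therefore

$$V/v\to2\tau^q/(\gamma a_*)^2\le8\tau^q,\qquad\lim_nb\le\gamma^{-1}\log(9\tau^q)<7a_*.$$

The limit of $V/v$ diverges with $\tau$, because $a_*=O(\log\tau)$.

Choose an integer $r\ge1$ with $C_0e^{-r^2/(C_0+1)}<e^{-1}/(r+2)!$, and take $c_0=1/(7r)$ and $z=ra_*$. Then $\liminf_n\mathbb P(S\ge z)\ge e^{-1}/(r+2)!$. For large $n$, the right side of the asserted inequality is at most $C_0e^{-r^2/(C_0+1)}$. ∎

**Proof of Proposition 2.** The family $Y_t=X_t-\rho^{t-1}\epsilon_1$, $t\ge1$, is tight and independent of $\epsilon_1$. Choose $K$ so that $\sup_t\mathbb P(|Y_t|>K)\le1/8$ and so that $g(x)=\min(1,|x|/K)$ has $\mathbb Eg(X_0)\le1/4$.

By Markov's inequality, with probability at least $1/2$ we have $|Y_t|\le K$ for at least $3n/4$ times $t\le n$. If also $|\epsilon_1|\ge2K\rho^{-n}$, then $g(X_t)=1$ at those times, and $S\ge n/2$. Hence

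$$\mathbb P(|\epsilon_1|\ge2K\rho^{-n})\le2\,\mathbb P(S\ge n/2).$$

The right side decays exponentially, so the tail of $\epsilon_1$ is bounded by a negative power. ∎

### 4.2 Proofs of the results in Section 3

Write $\|f\|_n^2=n^{-1}\sum_{t=1}^nf(X_{t-1})^2$. We apply Theorem 1 under Assumption 2(i), with $q=2$, $\mu=2\mu_\nu$ and $\delta=1$. The constants in Lemmas 5 and 6 depend only on $\rho,\nu,\mu_\nu,\phi_U$. Note that $1\le L\lambda_0\le2$.

**Lemma 5.** *With probability at least $1-1/(np)$, every $u\in\mathcal M$ satisfies*

$$\big|\|u\|_n^2-\mathbb Eu(X_0)^2\big|\le C\lambda_0\Big(\sum_k|u_k|_1\Big)\Big(\sum_k\|u_k\|_2\Big),\qquad\|u_k\|_n\le C\|u_k\|_2\ \text{ for all }k.$$

*Proof.* Fix $k,k'$ and $m\le L$. Let $\zeta(x)\in\mathbb R^{2m}$ list $\psi_l(x_k)$ and $\psi_l(x_{k'})$ for $l\le m$, and put $g=\zeta\zeta^\top$. Assumption 3 holds with $M=2m$ and $\tau=9m^2$. Since $g^2\preceq2m\,g$, we have $\|\mathbb Eg(X_0)^2\|\le4m\phi_U$.

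By Lemma 4 we may take $\sigma^2=Cnm\log(em)$, and then $b\le Cm\log(em)$. Apply (4) to $\pm g$. Outside an event of probability $4me^{-8\ell}$,

$$\Big\|\frac1n\sum_tg(X_{t-1})-\mathbb Eg(X_0)\Big\|\le C\big\{\lambda_0\sqrt{m\log(em)}+\lambda_0^2m\log(em)\big\}\le C\lambda_0\sqrt{m\log(em)}. \tag{14}$$

The union over $k,k',m$ has probability at most $4p^2L^2e^{-8\ell}\le1/(np)$. Taking $m=L$ in (14) proves the second claim.

For the first, let $u_k^{(a)}$ be the part of $u_k$ with frequencies $2^a\le l<2^{a+1}$. For $a'\le a$, use (14) with $m=\min(2^{a+1},L)$ to control the product of $u_k^{(a)}$ and $u_{k'}^{(a')}$. By symmetry,

$$\big|\|u\|_n^2-\mathbb Eu(X_0)^2\big|\le C\lambda_0\sum_{k,k'}\sum_{a\ge0}\sqrt{2^a(a+1)}\,\|u_k^{(a)}\|_2\sum_{a'\le a}\|u_{k'}^{(a')}\|_2.$$

The innermost sum is at most $\sqrt{a+1}\,\|u_{k'}\|_2$, and $\|u_k^{(a)}\|_2\le2^{-a}|u_k|_1$. The claim follows because $\sum_a(a+1)2^{-a/2}<\infty$. ∎

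**Lemma 6.** *Fix $j$. With probability at least $1-2/(np)$, the conclusions of Lemma 5 hold and every $u\in\mathcal M$ satisfies*

$$\Big|\frac1n\sum_t\big\{[X_t^{(j)}]_T-h_j(X_{t-1})\big\}u(X_{t-1})\Big|\le C\,\mathrm{pen}(u).$$

*Proof.* Let $\bar h(x)=\mathbb E[h_j(x)+\epsilon_0^{(j)}]_T$. By (6) and Assumption 6,

$$|\bar h-h_j|\le(1+\mu_\nu)^\nu T^{1-\nu}=C\lambda_0.$$

On the event of Lemma 5, this bias contributes at most $C\lambda_0\sum_k\|u_k\|_n\le C\,\mathrm{pen}(u)$.

The variables $e_t=[X_t^{(j)}]_T-\bar h(X_{t-1})$ are martingale differences. They are bounded by $2T$ and have conditional variance at most $\mu_\nu^2$. For a coordinate $k$ and a nonempty band $I_i$, put

$$\xi=\sum_te_t\big(\psi_l(X_{t-1}^{(k)})\big)_{l\in I_i},\qquad S=\begin{pmatrix}0&\xi^\top\\ \xi&0\end{pmatrix},\qquad\sigma^2=n\mu_\nu^2\phi_U.$$

Then $\lambda_{\max}(S)=\|\xi\|_2$ and $\mathrm{Cov}(\xi)\preceq\sigma^2I$. Consequently $v_*\le\sigma^2$ and $\mathbb E\lambda_{\max}(Z)\le\sigma\sqrt{2^i\ell}$.

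The process $(X_t,\rho X_{t-1})$ has the form (1), with map $(x,y)\mapsto(h(x),\rho x)$ and innovation $(\epsilon_t,0)$. It satisfies Assumptions 1 and 2 with the same constants. The matrix $S$ is an additive functional of this process, with $M=4T\sqrt L$ and $\tau\le CTL^{3/2}$. Since $\nu>3$,

$$b\le CN^{\frac1{2\nu-2}+\frac14}\log(eN)\le C\sqrt N.$$

By (5), outside an event of probability $2Le^{-8\ell}$,

$$\|\xi\|_2\le C\big(\sqrt{n2^i\ell}+\sqrt{n\ell}+\sqrt N\,\ell\big)\le Cn\lambda_i.$$

There are at most $pL$ pairs $(k,i)$. A union bound, followed by Cauchy–Schwarz in each band, completes the proof. ∎

**Proof of Theorem 2.** Let $f\in\mathcal M$ be $h_j$ with each component truncated at frequency $L$. By (6), $f$ is feasible in (7), and $\sum_k\|h_{jk}-f_k\|_2\le1/L\le\lambda_0$. Assumption 5 and Minkowski's inequality give

$$\sum_k\|h_{jk}-f_k\|_2^2+\mathbb E\|h_j-f\|_n^2\le C\lambda_0^2\,\mathbf 1_{\{s_j\ge1\}}. \tag{15}$$

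Put $u=\hat h_j-f$. We always have $\sum_k|u_k|_1\le2$, so the complement of the event in Lemma 6 contributes at most $8/(np)$ to $\mathbb E\sum_k\|u_k\|_2^2$.

On that event, comparing the objective at $\hat h_j$ and at $f$ gives

$$\tfrac12\|u\|_n^2\le2\|h_j-f\|_n^2+C\,\mathrm{pen}(u)+c_\lambda\{\mathrm{pen}(f)-\mathrm{pen}(\hat h_j)\}.$$

Lemma 5 gives $\|u\|_n^2\ge\phi_L\sum_k\|u_k\|_2^2-C\,\mathrm{pen}(u)$. For $c_\lambda$ large enough, it follows that

$$\begin{aligned}\frac{\phi_L}2\sum_k\|u_k\|_2^2&\le2\|h_j-f\|_n^2+c_\lambda\{\mathrm{pen}(u)+\mathrm{pen}(f)-\mathrm{pen}(\hat h_j)\}\\&\le2\|h_j-f\|_n^2+2c_\lambda\sum_{k,i}\lambda_i\min(\|u_{k,i}\|_2,\|f_{k,i}\|_2).\end{aligned}$$

In the bands where $\|f_{k,i}\|_2>\lambda_i$, use $2c_\lambda\lambda_i\|u_{k,i}\|_2\le\phi_L\|u_{k,i}\|_2^2/4+C\lambda_i^2$. This yields

$$\sum_k\|u_k\|_2^2\le C\|h_j-f\|_n^2+C\,\Xi,\qquad\Xi=\sum_{k,i}\min(\lambda_i^2,\lambda_i\|f_{k,i}\|_2). \tag{16}$$

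It remains to bound $\Xi$. For $i\ge1$, let $d_i=2^{i-1}\ell$. Then $\lambda_i^2=2d_i/n$, and $\|f_{k,i}\|_2\le|h_{jk}|_\alpha d_i^{-\alpha}$ for $\alpha\in\{1,\beta\}$. Taking $\alpha=1$ and using (6) gives $\Xi\le C\lambda_0$.

Next, split the sum over $i$ at $d_i=(n|h_{jk}|_\alpha^2)^{1/(2\alpha+1)}$. Summing the two geometric series gives

$$\sum_{i\ge1}\min(\lambda_i^2,\lambda_i\|f_{k,i}\|_2)\le C|h_{jk}|_\alpha^{2/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}.$$

By Hölder's inequality and (6), $\sum_k|h_{jk}|_1^{2/3}\le s_j^{1/3}$. The bands with $i=0$ contribute at most $s_j\ell/n$. So (15) and $\Xi$ are both bounded by a constant times $r(s_j)$ with $\ell$ in place of $\log p$.

Finally we replace $\ell$ by $\log p$. If $p\ge n^{1/4}$, then $\ell\le C\log p$. Otherwise $s_j\le n^{1/4}$ and $\ell\le C\log n$, so

$$s_j\ell/n\le C\min\big(s_jn^{-2\beta/(2\beta+1)},s_j^{1/3}n^{-2/3}\big)\le Cn^{-7/12}\le C\sqrt{\log p/n}.$$

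In both cases the bound is at most $Cr(s_j)$. Taking expectations in (16) and using (15) proves the theorem. ∎

**Proof of Theorem 3.** *Upper bound.* Given $X_{-1}$, the coordinates of $X_0$ are independent normal variables with variance one and, by (6), means in $[-1,1]$. On $[-1,1]$, each has density between $0.05$ and $0.4$ and total mass at most $0.7$.

If $f_k$ vanishes outside this interval, Cauchy–Schwarz shows that its conditional variance is at least $0.3$ times its conditional second moment. Adding conditional variances verifies Assumption 5 with $\phi_L=0.01$ and $\phi_U=0.4$. The upper bound now follows from Theorem 2.

*Reduction for the lower bound.* Put

$$s'=\min\big(s,\lfloor\sqrt{n/\log p}\rfloor\big),\qquad m=\big\lfloor\min\{n^{1/(2\beta+1)},(n/s'^2)^{1/3}\}\big\rfloor.$$

Both are at least one. We have $r(s)\le2s'(m+\log p)/n$: use the first entry of the outer minimum in $r(s)$ if $s'=s$, and the second otherwise. It therefore suffices to prove lower bounds of orders $s'm/n$ and $s'\log p/n$.

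Let $p_0=\lfloor p/2\rfloor$. We restrict to maps with $h_j=0$ for $j>p_0$, whose other rows use only coordinates $k>p_0$ and have odd components. Those coordinates are then i.i.d. standard normal over time.

After revealing their values at time $-1$, we have $p_0$ Gaussian regressions with $n+1$ observations and a common design. The components are centered and independent, so the Kullback–Leibler divergence between two such models satisfies

$$\mathrm{KL}(h,h')\le n\sum_{j,k}\|h_{jk}-h_{jk}'\|_2^2. \tag{17}$$

Below, $\kappa>0$ is a small constant depending only on $\rho,\beta,R$.

*The term $s'm/n$.* Fix $\chi\in C_c^\infty(0,1)$ with $\|\chi\|_2^2=1/2$. The functions

$$\chi_i(y)=\kappa\sqrt{m/n}\ \mathrm{sgn}(y)\,\chi(m|y|-i+1),\qquad1\le i\le m,$$

have disjoint supports and squared norm $\kappa^2/n$. For each $j\le p_0$ and each of $s'$ fixed coordinates $k>p_0$, let $h_{jk}=\sum_i\omega_{jki}\chi_i$ with $\omega_{jki}\in\{0,1\}$.

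Each component has Lipschitz constant at most $C\kappa m^{3/2}n^{-1/2}\le C\kappa/s'$. For every integer $a\ge0$,

$$|h_{jk}|_a=(2/\pi)^a\|h_{jk}^{(a)}\|_2\le C_a\kappa m^{a+1/2}n^{-1/2}.$$

Hölder's inequality extends this bound to $a=\beta$, so $|h_{jk}|_\beta\le C\kappa$. Hence $h\in\mathcal H(s)$ for small $\kappa$.

By (17), changing one bit gives divergence at most $\kappa^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that the worst-case expected number of misidentified bits is then at least a fixed fraction of their total number $p_0s'm$. If each bit is estimated by the nearer of its two values in $L^2$ on the corresponding support, each error costs at least $\kappa^2/(4n)$. Dividing by $p$ gives the first bound.

*The term $s'\log p/n$.* For $p<256$ this follows from the previous bound. For $p\ge256$, form $s'$ disjoint groups of coordinates $k>p_0$, each of size $K=\lfloor p/(2s')\rfloor\ge\max(8,p^{1/4})$.

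Independently for each row $j\le p_0$ and each group, pick one coordinate $k$ uniformly and set $h_{jk}=\kappa\sqrt{\log p/n}\,\psi_2$. All other components are zero. The Lipschitz constants in a row sum to at most $\pi\kappa$, and $|h_{jk}|_\beta\le2^\beta\kappa$. So $h\in\mathcal H(s)$ for small $\kappa$.

Condition on all choices but one. The remaining $K$ hypotheses have pairwise squared distance $2\kappa^2\log p/n$ and, by (17), pairwise divergence at most $2\kappa^2\log p$. By Fano's inequality, any rule for choosing among them errs with probability at least

$$1-\frac{2\kappa^2\log p+\log2}{\log K}\ge\frac12,$$

provided $\kappa\le1/7$. Each pair of a row and a group therefore contributes at least $\kappa^2\log p/(4n)$ to the Bayes risk. Summing over the $p_0s'$ pairs and dividing by $p$ completes the proof. ∎

## References

Alquier, P., Doukhan, P. and Fan, X. (2019). Exponential inequalities for nonstationary Markov chains. *Depend. Model.* 7.

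Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. *J. Appl. Probab.* 21.

Banna, M., Merlevède, F. and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. *Random Matrices Theory Appl.* 5.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.

Chen, L. and Wu, W. B. (2018). Concentration inequalities for empirical processes of linear time series. *J. Mach. Learn. Res.* 18.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

Diaconis, P. and Freedman, D. (1999). Iterated random functions. *SIAM Rev.* 41.

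Durmus, A., Moulines, E., Naumov, A. and Samsonov, S. (2021). Probability and moment inequalities for additive functionals of geometrically ergodic Markov chains. arXiv:2109.00331.

Han, F. and Li, Y. (2020). Moment bounds for large autocovariance matrices under dependence. *J. Theoret. Probab.* 33.

Han, Y., Chen, L. and Wu, W. B. (2025). Estimation of high-dimensional nonlinear vector autoregressive models. arXiv:2511.18641.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.

Lemańczyk, M. (2021). General Bernstein-like inequality for additive functionals of Markov chains. *J. Theoret. Probab.* 34.

Liu, L. and Zhang, D. (2021). A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. arXiv:2109.10354.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS.

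Neeman, J., Shi, B. and Ward, R. (2024). Concentration inequalities for sums of Markov-dependent random matrices. *Inf. Inference* 13.

Peng, Y., Xin, Y. and Zhang, Z. (2025). Matrix moment and concentration inequalities for martingales and ergodic Markov chains with applications in statistical learning. arXiv:2508.04327, revised 2026.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Stahl, H. R. (2013). Proof of the BMV conjecture. *Acta Math.* 211.

Suzuki, T. and Sugiyama, M. (2013). Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann. Statist.* 41.

Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

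Tropp, J. A. (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. Preprint.

Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. Preprint.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Van Werde, A. and Sanders, J. (2023). Matrix concentration inequalities with dependent summands and sharp leading-order terms. Preprint.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

Yao, Y. and Zhang, C.-H. (2020). Adaptive estimation in high-dimensional additive models with multi-resolution group lasso. arXiv:2011.06765.

Yuan, M. and Zhou, D.-X. (2016). Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.* 44.

Zanetti, L. (2026). Matrix concentration inequalities for time-inhomogeneous Markov chains. arXiv:2605.24445.

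Zhou, H. H. and Raskutti, G. (2019). Non-parametric sparse additive auto-regressive network models. *IEEE Trans. Inform. Theory* 65.
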